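# Strong Convergence of Averaged Forward Steps for Equilibrium Problems and Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a viscosity method for finding a common solution, assumed to exist, of an equilibrium problem, a variational inequality, and finitely many fixed point problems in a Hilbert space. The operator of the variational inequality enters only through $k\ge2$ projected forward steps, each averaged with the current iterate. Li and Li treated a two-step method of this kind under hypotheses that make the operator strongly monotone. We move the remaining terms inside the last projection and prove strong convergence for monotone Lipschitz operators, with small nonvanishing steps and no extragradient correction. The averaging weights define a probability distribution, and we require its variance to exceed its mean. If the variance is below the mean, there is a divergent example for every step size. As a consequence, the projected Lookahead method with $k$ inner steps converges weakly on every solvable monotone Lipschitz variational inequality, for all sufficiently small steps, if and only if the weight of the old iterate exceeds $1/k$.

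## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$. For a bifunction $F:C\times C\to\mathbb R$ and a mapping $A:C\to H$, the solution sets of the equilibrium problem [2, 3] and of the variational inequality are
$$
\mathrm{EP}(F)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\},\qquad 
\mathrm{VI}(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\}.
$$
The mapping $A$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ on $C$. It is *relaxed $(u,v)$-cocoercive* if
$$
\langle Ax-Ay,x-y\rangle\ge-u\|Ax-Ay\|^2+v\|x-y\|^2,\qquad x,y\in C. \tag{1.1}
$$
We call $P_C(I-sA)$ a *forward step* of size $s$.

Given nonexpansive mappings $T_1,\dots,T_N:C\to C$ and numbers $\lambda_{n,i}\in(0,1]$, define the $W$-mapping by
$$
U_{n,0}=I,\qquad U_{n,i}=\lambda_{n,i}T_iU_{n,i-1}+(1-\lambda_{n,i})I,\qquad W_n=U_{n,N}. \tag{1.2}
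$$
We seek a point of $C_0=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap\mathrm{VI}(C,A)\cap\mathrm{EP}(F)$. The point is selected by a contraction $f$ and a strongly positive operator $B$, as in the method of Marino and Xu [4].

Colao et al. [5] combined that method with an equilibrium problem, and Qin et al. [6] combined it with two forward steps. Li and Li [1] merged the two constructions:
$$
\begin{aligned}
&F(u_n,y)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
&y_n=b_nu_n+(1-b_n)W_nP_C(I-s_nA)u_n,\\
&x_{n+1}=\alpha_n\gamma f(W_nx_n)+\beta x_n+((1-\beta)I-\alpha_nB)W_nP_C(I-t_nA)y_n.
\end{aligned}\tag{1.3}
$$
Their Theorem 3.1 asserts strong convergence when $A$ is $\mu$-Lipschitz and satisfies (1.1), the parameters vary slowly, and $s_n,t_n\le2(v-u\mu^2)/\mu^2$. Positive steps therefore require $m:=v-u\mu^2>0$. In that case $A$ is $m$-strongly monotone and $\mathrm{VI}(C,A)$ is a single point, as Saeidi [7] pointed out. The admissible steps shrink to zero as $m\downarrow0$.

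Merely monotone operators are usually handled in one of two ways. One is to regularize and let the steps vanish, as in Bruck [8]. The other is to correct the forward step, as in Korpelevich's extragradient method [9]. The second route gives strong convergence for common solution problems; see Nadezhkina and Takahashi [10], Maingé [11], and the general theorem of Aoyama and Kohsaka [12] on quasi-nonexpansive mappings. Inner loops that approximate the resolvent reach some nonmonotone problems as well [13].

Less is known when uncorrected forward steps are simply averaged. The iteration
$$
x_{n+1}=\beta x_n+(1-\beta)\big[P_C(I-sA)\big]^kx_n \tag{1.4}
$$
is the Lookahead method [14, 15]. Its stabilizing effect on bilinear games and near equilibria has been studied by spectral methods [16]. The closest result to ours is due to Pethick, Xie, and Cevher [17]. They proved convergence for $k=2$, $\beta>1/2$, and $C=H$, allowing even some nonmonotonicity, by writing (1.4) as an average of a forward step and an extragradient step. This representation is lost when projections are present. Indeed, the iteration mapping is then not quasi-nonexpansive in general (Example 4.3).

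In this paper we show that averaging alone is enough on every closed convex set, and we identify the weights for which it works, apart from one borderline case. Fix $k\ge2$ and $\theta_1,\dots,\theta_k\in(0,1]$. Starting from $x_1\in C$, let
$$
\begin{aligned}
&F(u_n,y)+\tfrac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
&h_n=\kappa_n(x_n-W_nu_n)+\alpha_n\big(Bx_n-\gamma f(W_nx_n)\big),\\
&z_{n,0}=x_n,\qquad z_{n,j}=(1-\theta_j)x_n+\theta_jP_C(I-s_nA)z_{n,j-1}\quad(1\le j<k),\\
&x_{n+1}=(1-\theta_k)x_n+\theta_kP_C\big((I-s_nA)z_{n,k-1}-h_n\big).
\end{aligned}\tag{1.5}
$$
The stages are those of a Runge–Kutta method in the convex form of Shu and Osher [18]. We write $\beta=1-\theta_k$. For $k=2$, the operator $A$ is used exactly as in (1.3) with $b_n=1-\theta_1$ and $t_n=s_n$, while the other terms now stand inside the last projection. Some change is unavoidable, because (1.3) itself can diverge when $v=u\mu^2$ (Example 4.2).

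Put
$$
\pi_j=\theta_j\theta_{j+1}\cdots\theta_k,\qquad \ell_j=\frac{\pi_1+\dots+\pi_j}{\pi_j},\qquad
\sigma_1=\sum_{j=1}^k\pi_j,\qquad \sigma_2=\sum_{j=1}^k\pi_j(1-\theta_j)\ell_j^2. \tag{1.6}
$$
If $C=H$, $A$ is linear, and $h_n=0$, then $x_{n+1}$ is a convex combination of the points $(I-s_nA)^jx_n$, $0\le j\le k$. The numbers $\sigma_1$ and $\sigma_2$ are the mean and the variance of the exponent $j$ in this combination (see Section 4). Our results are as follows.

1. If $\sigma_2>\sigma_1$ and $C_0\neq\emptyset$, then (1.5) converges strongly for every monotone Lipschitz $A$. The parameters $s_n$ and $\kappa_n$ must lie below explicit bounds and stay away from zero, and $s_n$ must vary slowly. The other parameters satisfy the standard conditions listed in Theorem 3.1, and $r_n$, $\lambda_{n,i}$ need not vary slowly.
2. If $\sigma_2<\sigma_1$, no constant step size works for all such $A$. The same holds at equality when $k=2$ and for (1.4). For (1.4) with $k=2$, the largest safe step has order $\sqrt{2\beta-1}/\mu$ as $\beta\downarrow1/2$.
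3. In the case $m>0$ of [1], the steps may have order $1/\mu$ instead of $m/\mu^2$. Up to the viscosity term, the error then decays like $(1-c\,m/\mu)^n$, where $c>0$ depends only on the weights. A single forward step guarantees only the factor $(1-m^2/\mu^2)^{1/2}$.

Extragradient methods already solve monotone problems, so the advance concerns methods built from uncorrected forward steps. For those, we know of no earlier convergence theorem with nonvanishing steps, a merely monotone operator, and a general set $C$. We do not settle the case $\sigma_2=\sigma_1$ for general weights with $k\ge3$.

The proof adds Fukushima's regularized gap function [19] to the squared distance from a solution. Lyapunov functions of this type have been used for projection dynamics in continuous time [20]. Here the gap function is formed with a step longer than those of the algorithm, and this choice yields the threshold $\sigma_2>\sigma_1$.

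## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $N_C(q)=\{w:\langle w,q-y\rangle\ge0\ \forall y\in C\}$ for the normal cone at $q\in C$. The operator $N_C$ is monotone, and
$$
x-P_Cx\in N_C(P_Cx),\qquad \|x-y\|^2\ge\|x-P_Cx\|^2+\|P_Cx-y\|^2\quad(y\in C). \tag{2.1}
$$
We also use the identity
$$
\|(1-t)x+ty\|^2=(1-t)\|x\|^2+t\|y\|^2-t(1-t)\|x-y\|^2 \tag{2.2}
$$
and three standard facts [21].

- (Minty) If $A$ is monotone and continuous, then $p\in C$ lies in $\mathrm{VI}(C,A)$ if and only if $\langle Ay,y-p\rangle\ge0$ for all $y\in C$. In particular, $\mathrm{VI}(C,A)$ is closed and convex.
- (Browder) If $T:C\to C$ is nonexpansive, $x_n\rightharpoonup x$, and $x_n-Tx_n\to0$, then $Tx=x$.
- (Opial) If $\|x_n-p\|$ converges for every $p$ in a nonempty set $S$, and $S$ contains all weak cluster points of $\{x_n\}$, then $\{x_n\}$ converges weakly to a point of $S$.

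The bifunction is subject to the usual conditions:

(A1) $F(x,x)=0$;

(A2) $F(x,y)+F(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}F(tz+(1-t)x,y)\le F(x,y)$;

(A4) $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [22]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\varepsilon_n)a_n+\varepsilon_nt_n$, where $\varepsilon_n\in[0,1]$, $\sum\varepsilon_n=\infty$, and $\limsup t_n\le0$. Then $a_n\to0$.*

**Lemma 2.2** (see [2, 3]). *Assume (A1)–(A4). For $r>0$ and $x\in H$ there is exactly one point $z=T_rx\in C$ such that $F(z,y)+r^{-1}\langle y-z,z-x\rangle\ge0$ for all $y\in C$. The mapping $T_r$ is firmly nonexpansive, and its fixed point set is the closed convex set $\mathrm{EP}(F)$. In particular,*
$$
\|T_rx-p\|^2\le\|x-p\|^2-\|x-T_rx\|^2,\qquad p\in\mathrm{EP}(F).
$$

The next two lemmas are routine, and we include their short proofs.

**Lemma 2.3.** *If $\lambda_{n,i}\in[\lambda,1-\lambda]$ for all $i$, where $\lambda>0$, then for $z\in C$ and $p\in\bigcap_i\mathrm{Fix}(T_i)$,*
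$$
\|z-p\|^2-\|W_nz-p\|^2\ge\frac{\lambda^{N+1}}4\sum_{i=1}^N\|T_iz-z\|^2 .
$$

*Proof.* Put $\omega_0=0$, $\omega_i=\|T_iU_{n,i-1}z-z\|$, and $D_i=\|z-p\|^2-\|U_{n,i}z-p\|^2$. By (2.2), $D_i\ge\lambda_{n,i}D_{i-1}+\lambda_{n,i}(1-\lambda_{n,i})\omega_i^2$. Hence $D_N\ge\lambda^{N+1}\sum_i\omega_i^2$. Finally, $\|T_iz-z\|\le\omega_i+\|U_{n,i-1}z-z\|\le\omega_i+\omega_{i-1}$. □

**Lemma 2.4.** *Let $x_n\in C$ and $x_n\rightharpoonup\bar x$.*

1. *If $A$ is monotone and Lipschitz, $\inf s_n>0$, and $x_n-P_C(I-s_nA)x_n\to0$, then $\bar x\in\mathrm{VI}(C,A)$.*
2. *If (A1)–(A4) hold, $\liminf r_n>0$, and $x_n-T_{r_n}x_n\to0$, then $\bar x\in\mathrm{EP}(F)$.*

*Proof.* (1) Let $q_n=P_C(I-s_nA)x_n$ and $y\in C$. Monotonicity and (2.1) give
$$
\langle Ay,y-x_n\rangle\ge\langle Ax_n,y-x_n\rangle\ge s_n^{-1}\langle x_n-q_n,y-q_n\rangle-\|Ax_n\|\,\|x_n-q_n\|.
$$
The right side tends to zero, and Minty's lemma applies.

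(2) Let $u_n=T_{r_n}x_n$. By (A2), $F(y,u_n)\le r_n^{-1}\langle y-u_n,u_n-x_n\rangle\to0$. By (A4), $F(y,\bar x)\le0$ for every $y\in C$. For $y_t=ty+(1-t)\bar x$ with $0<t\le 1$, it follows that $0=F(y_t,y_t)\le tF(y_t,y)$. Now (A3) gives $F(\bar x,y)\ge0$. □

For the rest of this section, $A$ is monotone and $\mu$-Lipschitz, with $\mu>0$. Given $\tau\ge1$ and $s>0$, define the gap function
$$
G_s(x)=\max_{y\in C}\Big\{2s\langle Ax,x-y\rangle-\frac1\tau\|x-y\|^2\Big\},\qquad x\in C. \tag{2.3}
$$
The expression in braces equals $\tau\|sAx\|^2-\tau^{-1}\|x-\tau sAx-y\|^2$. Hence the maximum is attained at $\hat x=P_C(x-\tau sAx)$.

**Lemma 2.5.** *Let $x,x'\in C$ and $p\in\mathrm{VI}(C,A)$. Put $a=sAx$, $a'=sAx'$, and $\xi=(x-\hat x)/\tau$. Then, for every $s'>0$,*
$$
0\le G_s(x)\le2s\langle Ap,x-p\rangle+\tau s^2\mu^2\|x-p\|^2, \tag{2.4}
$$
$$
G_{s'}(x)\le\max\{1,s'/s\}^2\,G_s(x), \tag{2.5}
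$$
$$
G_s(x')-G_s(x)\le2\langle\xi-a,x-x'\rangle+2\tau\langle a'-a,\xi\rangle+\tau\|a'-a\|^2. \tag{2.6}
$$

*Proof.* Taking $y=x$ shows that $G_s\ge0$. Since $\langle Ap,p-\hat x\rangle\le0$,
$$
\langle Ax,x-\hat x\rangle\le\langle Ap,x-p\rangle+\mu\|x-p\|\,\|x-\hat x\|.
$$
Young's inequality now gives (2.4).

Let $y'$ be the maximizer for $G_{s'}(x)$, so that $\langle Ax,x-y'\rangle\ge0$. To obtain (2.5), test (2.3) with $y=y'$ if $s'\le s$, and with $y=x+(s/s')(y'-x)$ if $s'>s$.

For (2.6), let $y$ be the maximizer for $G_s(x')$. By (2.1),
$$
G_s(x)\ge2\langle a,x-y\rangle-\tau^{-1}\|x-y\|^2+\tau^{-1}\|y-\hat x\|^2 .
$$
Write $D=x-x'$ and $x'-y=\tau\xi+e$. Then $x-y=D+\tau\xi+e$ and $\hat x-y=D+e$, so
$$
\|x-y\|^2-\|x'-y\|^2-\|y-\hat x\|^2=2\tau\langle D,\xi\rangle-\|e\|^2 .
$$
Consequently,
$$
G_s(x')-G_s(x)\le2\langle a'-a,\tau\xi+e\rangle-2\langle a,D\rangle+2\langle D,\xi\rangle-\tau^{-1}\|e\|^2 .
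$$
It remains to use $2\langle a'-a,e\rangle-\tau^{-1}\|e\|^2\le\tau\|a'-a\|^2$. □

We work with either of the following two sets of constants. The first covers all weights with $\sigma_2>\sigma_1$ and is not optimized. The second gives a much larger step in the simplest case.

**(a)** Suppose $\sigma_2>\sigma_1$. With $\chi=\sigma_2^2/(\pi_1(\sigma_2-\sigma_1))>1$, set
$$
\tau=16k\chi,\qquad \bar s=\frac1{256k\chi^2\mu},\qquad c=\frac{\sigma_2}{4\chi},\qquad K=\frac{64\sigma_2\chi}{\theta_k}.
$$

**(b)** Suppose $k=2$, $\theta_1=1$, and $\nu:=2\beta-1>0$. Set
$$
\tau=3,\qquad \bar s=\frac{\sqrt\nu}{4\mu},\qquad c=\frac{(1-\beta)\nu}{16},\qquad K=\frac{44}\nu .
$$

In both cases $\bar s\mu\le1/4$ and $\tau\bar s^2\mu^2\le1$.

We now describe one iteration. Given $x\in C$, $h\in H$, and $s>0$, put $z_0=x$, and for $1\le j\le k$ let
$$
q_j=P_C(z_{j-1}-a_j),\qquad z_j=(1-\theta_j)x+\theta_jq_j,\qquad d_j=z_{j-1}-q_j .
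$$
Here $a_j=sAz_{j-1}$ for $j<k$, and $a_k=sAz_{k-1}+h$. Let $x'=z_k$ and $\Delta=\max_j\|d_j\|$. Since $k\ge2$, we have $d_1=x-P_C(I-sA)x$.

**Lemma 2.6.** *Assume (a) or (b), and let $0<s\le\bar s$ and $p\in\mathrm{VI}(C,A)$. Then*
$$
\begin{aligned}
\|x'-p\|^2+G_s(x')\le{}&\|x-p\|^2+G_s(x)-c\Delta^2-2s\pi_1\langle Ax,x-p\rangle\\
&-2\theta_k\langle h,x-p\rangle+\theta_kK\|h\|^2 .
\end{aligned}\tag{2.7}
$$
*Moreover, there is $K_1>0$, depending only on the weights and $\tau$, such that*
$$
G_s(x')\le(1-\theta_k)G_s(x)+K_1(\Delta^2+\|h\|^2). \tag{2.8}
$$

*Proof.* Let $L=s\mu$, let $a,a',\xi$ be as in Lemma 2.5, and put $w_j=x-q_j$ and $e_j=a_j-a$. Then $e_1=0$, $w_1=d_1$, and $w_j=\theta_{j-1}w_{j-1}+d_j$. Therefore
$$
\pi_jw_j=\sum_{i\le j}\pi_id_i,\qquad x-x'=\theta_kw_k=\sum_{j=1}^k\pi_jd_j . \tag{2.9}
$$
By (2.1), $d_j-a_j\in N_C(q_j)$ and $\xi-a\in N_C(\hat x)$. Since $q_j-\hat x=\tau\xi-w_j$, monotonicity of $N_C$ gives
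$$
\langle d_j-e_j-\xi,\ \tau\xi-w_j\rangle\ge0,\qquad1\le j\le k. \tag{2.10}
$$
For $j=1$ this implies $(\tau\|\xi\|-\|d_1\|)(\|\xi\|-\|d_1\|)\le0$, so $\|\xi\|\le\|d_1\|$. Using also $\ell_j\le k$, we have
$$
\|\xi\|\le\Delta,\qquad\|w_j\|\le k\Delta,\qquad\|e_j\|\le E:=kL\Delta+\|h\|,\qquad\|a'-a\|\le L\sigma_1\Delta. \tag{2.11}
$$

*The basic inequality.* From $d_j-a_j\in N_C(q_j)$ we get
$$
\|q_j-p\|^2\le\|z_{j-1}-p\|^2-\|d_j\|^2-2\langle a_j,q_j-p\rangle .
$$
Apply (2.2) to $z_j-p$ and use induction on $j$. This yields
$$
\|x'-p\|^2\le\|x-p\|^2-\sum_j\pi_j\big(\|d_j\|^2+(1-\theta_j)\|w_j\|^2+2\langle a_j,q_j-p\rangle\big).
$$
Now $\langle a_j,q_j-p\rangle=\langle a_j,z_{j-1}-p\rangle-\langle a,d_j\rangle-\langle e_j,d_j\rangle$. By Minty's lemma, $\langle Az_{j-1},z_{j-1}-p\rangle\ge0$, and we keep this term only for $j=1$. Also, $z_{k-1}=x-\theta_{k-1}w_{k-1}$.

Add (2.6) to the resulting estimate. By (2.9), the terms $\pm2\langle a,x-x'\rangle$ cancel, and we obtain
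$$
\|x'-p\|^2+G_s(x')\le\|x-p\|^2+G_s(x)-2s\pi_1\langle Ax,x-p\rangle-2\theta_k\langle h,x-p\rangle-R,
$$
where
$$
\begin{aligned}
R={}&\sum_j\pi_j\big(\|d_j\|^2-2\langle d_j,\xi\rangle+(1-\theta_j)\|w_j\|^2-2\langle e_j,d_j\rangle\big)\\
&-2\pi_{k-1}\langle h,w_{k-1}\rangle-2\tau\langle a'-a,\xi\rangle-\tau\|a'-a\|^2 .
\end{aligned}
$$
To prove (2.7), it suffices to show that $R\ge c\Delta^2-\theta_kK\|h\|^2$.

*Case (a).* By (2.10), (2.11), and $\tau\ge k$,
$$
\langle d_j,\xi\rangle\ge\|\xi\|^2-E\Delta-\frac{(2\Delta+E)k\Delta}\tau\ge\|\xi\|^2-\varepsilon,\qquad\varepsilon:=2E\Delta+\frac{2k\Delta^2}\tau .
$$
By (2.9), $w_j$ is a nonnegative combination of the $d_i$ with total weight $\ell_j$. Hence
$$
\|w_j\|^2\ge2\ell_j\langle w_j,\xi\rangle-\ell_j^2\|\xi\|^2\ge\ell_j^2(\|\xi\|^2-2\varepsilon),
$$
and so $\sum_j\pi_j(1-\theta_j)\|w_j\|^2\ge\sigma_2(\|\xi\|^2-2\varepsilon)$. Since $\pi_j\ge\pi_1$, completing the square gives
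$$
\sum_j\pi_j\Big(\|d_j\|^2-2\langle d_j,\xi\rangle+\frac{\sigma_2}{\sigma_1}\|\xi\|^2\Big)\ge\Big(1-\frac{\sigma_1}{\sigma_2}\Big)\sum_j\pi_j\|d_j\|^2\ge\frac{\sigma_2}\chi\Delta^2 .
$$
We estimate the other terms by (2.9) and (2.11), using $\sigma_1<\sigma_2$ and $L\sigma_1\le1$:
$$
\begin{aligned}
R&\ge\frac{\sigma_2}\chi\Delta^2-2\sigma_2\varepsilon-2\sigma_1E\Delta-2\sigma_1\|h\|\Delta-3\tau L\sigma_1\Delta^2\\
&\ge\sigma_2\Big[\Big(\frac1\chi-\frac{4k}\tau-(6k+3\tau)L\Big)\Delta^2-8\|h\|\Delta\Big].
\end{aligned}
$$
Our constants satisfy $4k/\tau=1/(4\chi)$ and $(6k+3\tau)L\le4\tau L\le1/(4\chi)$. Also, $8\|h\|\Delta\le\Delta^2/(4\chi)+64\chi\|h\|^2$. The required bound follows.

*Case (b).* Write $\theta=\theta_2<1/2$ and $e=e_2$, and put
$$
d=\tfrac12(d_1+d_2),\qquad\delta=\tfrac12(d_1-d_2),\qquad\rho=\xi-d .
$$
Here $\pi_1=\pi_2=\theta$ and $w_2=2d$, so
$$
\frac R\theta=2\nu\|d\|^2+2\|\delta\|^2-4\langle d,\rho\rangle-2\langle e,d-\delta\rangle-2\langle h,d_1\rangle-\frac6\theta\langle a'-a,\xi\rangle-\frac3\theta\|a'-a\|^2 .
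$$
The two inequalities (2.10) read
$$
\langle\delta-\rho,\,2d+3\rho-\delta\rangle\ge0,\qquad-\langle\delta+\rho+e,\,d+3\rho\rangle\ge0 .
$$
Adding the first to twice the second gives
$$
-4\langle d,\rho\rangle\ge\|\delta\|^2+2\langle\delta,\rho\rangle+9\|\rho\|^2+2\langle e,d\rangle+6\langle e,\rho\rangle .
$$
Let $X=\|d\|$, $Y=\|\delta\|$, and $Z=\|\rho\|$. Since $x-x'=2\theta d$, the assumptions on $A$ give $\langle a'-a,d\rangle\le0$ and $\|a'-a\|\le2\theta LX$. Moreover, $\|d_1\|\le X+Y$ and $\|e\|\le L(X+Y)+\|h\|$. Thus
$$
\begin{aligned}
\frac R\theta\ge{}&2\nu X^2+3Y^2+9Z^2-2YZ-2L(X+Y)(Y+3Z)-12LXZ-6L^2X^2\\
&-2\|h\|(X+2Y+3Z).
\end{aligned}
$$
We use $L\le1/4$ and $L^2\le\nu/16$, together with
$$
\tfrac72YZ\le\tfrac74(Y^2+Z^2),\qquad2LXY\le2L^2X^2+\tfrac12Y^2,\qquad18LXZ\le\tfrac{27}2L^2X^2+6Z^2 .
$$
They show that the terms not containing $h$ sum to at least $\frac\nu2X^2+\frac14Y^2+\frac54Z^2$. Furthermore,
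$$
2\|h\|(X+2Y+3Z)\le\tfrac\nu4X^2+\tfrac18Y^2+\tfrac54Z^2+\big(\tfrac4\nu+32+\tfrac{36}5\big)\|h\|^2 .
$$
Since $\nu<1$ and $\Delta^2\le2(X^2+Y^2)$, we conclude that $R/\theta\ge\nu\Delta^2/16-44\|h\|^2/\nu$. This completes the proof of (2.7).

*Proof of (2.8).* Since $d_k-a_k\in N_C(q_k)$,
$$
G_s(x)\le2\langle a,w_k\rangle+2\langle a,q_k-\hat x\rangle\le2\langle a,w_k\rangle+2\langle d_k-e_k,\tau\xi-w_k\rangle .
$$
Use this to bound the term $-2\langle a,x-x'\rangle=-2\theta_k\langle a,w_k\rangle$ in (2.6). By (2.11), each remaining term is at most a constant times $\Delta^2+\|h\|^2$. □

## 3. Strong Convergence Theorem

**Theorem 3.1.** *Let $T_1,\dots,T_N:C\to C$ be nonexpansive, and let $F$ satisfy (A1)–(A4). Let $A:C\to H$ be $\mu$-Lipschitz, with $\mu>0$, and suppose that for some $m\in[0,\mu]$,*
$$
\langle Ax-Ay,x-y\rangle\ge m\|x-y\|^2,\qquad x,y\in C .
$$
*Let $f:C\to H$ be an $\alpha$-contraction, let $B$ be a bounded linear operator with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$, and let $\gamma\ge0$ satisfy $\gamma\alpha<\bar\gamma$. Assume that $C_0\ne\emptyset$.*

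*Let the weights $\theta_j$ and the constants $\bar s,K$ be as in (a) or (b). Suppose that $r_n>0$, $\lambda_{n,i}\in(0,1]$, and*

(i) *$\alpha_n\ge0$, $\alpha_n\to0$, and $0\le\kappa_n\le1/(4K)$;*

(ii) *$0<\underline s\le s_n\le\bar s$ and $|s_{n+1}-s_n|\to0$.*

*If $m=0$, suppose also that*

(iii) *$\alpha_n>0$, $\sum\alpha_n=\infty$, $\liminf\kappa_n>0$, $\liminf r_n>0$, and $0<\liminf_n\lambda_{n,i}\le\limsup_n\lambda_{n,i}<1$ for each $i$.*

*Then the sequence (1.5) converges strongly to the unique $x^*\in C_0$ such that*
$$
\langle\gamma f(x^*)-Bx^*,x-x^*\rangle\le0,\qquad\forall x\in C_0. \tag{3.1}
$$
*If $m>0$, there is a constant $M$ such that, with $q=1-\pi_1\underline s\,m/4$,*
$$
\|x_{n+1}-x^*\|^2\le M\Big(q^n+\sum_{i=1}^nq^{\,n-i}\alpha_i^2\Big),\qquad n\ge1. \tag{3.2}
$$

*Proof.* The set $C_0$ is closed and convex. The mapping $B-\gamma f$ is Lipschitz with constant $\Lambda=\|B\|+\gamma\alpha$ and strongly monotone with constant $\zeta=\bar\gamma-\gamma\alpha>0$. Hence (3.1) has a unique solution $x^*$.

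All the points $x_n$ lie in $C$, and $u_n=T_{r_n}x_n$. Write $\theta=\theta_k$, $G_n=G_{s_n}$, and $g=Bx^*-\gamma f(x^*)$. Let $\Delta_n$ be the quantity $\Delta$ of Lemma 2.6 for $(x,h,s)=(x_n,h_n,s_n)$. The proof has five steps.

*Step 1. A Lyapunov inequality.*

Choose $\eta\in(0,1]$ with $2\eta K_1\le\min\{c/2,\theta K\}$, and put
$$
\Psi_n=\|x_n-x^*\|^2+(1+\eta)G_n(x_n).
$$
Define $\eta_n$ by $1+\eta_n=(1+\eta)\max\{1,s_{n+1}/s_n\}^2$. By (2.5),
$$
\Psi_{n+1}\le\|x_{n+1}-x^*\|^2+G_n(x_{n+1})+\eta_nG_n(x_{n+1}).
$$
Condition (ii) gives $\eta_n\to\eta$. Thus $\eta_n\le2\eta$ and $\eta_n(1-\theta)\le\eta$ for large $n$. Apply (2.7) to the first two terms on the right and (2.8) to the third. For large $n$ we obtain
$$
\Psi_{n+1}\le\Psi_n-\tfrac c2\Delta_n^2-2s_n\pi_1\langle Ax_n,x_n-x^*\rangle-2\theta\langle h_n,x_n-x^*\rangle+2\theta K\|h_n\|^2. \tag{3.3}
$$

*Step 2. The contribution of $h_n$.*

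Let $\Gamma_n=\|x_n-x^*\|^2-\|W_nu_n-x^*\|^2$. The mapping $W_n$ is nonexpansive and fixes $x^*$. Together with Lemma 2.2, this gives
$$
\Gamma_n\ge\|x_n-u_n\|^2+\big(\|u_n-x^*\|^2-\|W_nu_n-x^*\|^2\big)\ge0. \tag{3.4}
$$
Moreover,
$$
2\langle x_n-W_nu_n,x_n-x^*\rangle=\|x_n-W_nu_n\|^2+\Gamma_n .
$$
The vector $g_n=Bx_n-\gamma f(W_nx_n)$ satisfies
$$
\langle g_n-g,x_n-x^*\rangle\ge\zeta\|x_n-x^*\|^2,\qquad\|g_n\|^2\le2\|g\|^2+2\Lambda^2\|x_n-x^*\|^2 .
$$
We have $\|h_n\|^2\le2\kappa_n^2\|x_n-W_nu_n\|^2+2\alpha_n^2\|g_n\|^2$ and $4K\kappa_n\le1$. Therefore, once $8K\Lambda^2\alpha_n\le\zeta$,
$$
-2\langle h_n,x_n-x^*\rangle+2K\|h_n\|^2\le-\kappa_n\Gamma_n-\zeta\alpha_n\|x_n-x^*\|^2+2\alpha_n\langle g,x^*-x_n\rangle+8K\alpha_n^2\|g\|^2. \tag{3.5}
$$

*Step 3. The main recursion.*

Let $I_n=\langle Ax^*,x_n-x^*\rangle\ge0$. The assumption on $A$ and (2.4) give
$$
\langle Ax_n,x_n-x^*\rangle\ge I_n+m\|x_n-x^*\|^2,\qquad\Psi_n\le4\big(\|x_n-x^*\|^2+s_nI_n\big).
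$$
Put $\varepsilon_n=\pi_1s_nm/2+\theta\zeta\alpha_n/4$. Since $s_nm\le1/4$ and $\alpha_n\to0$, we have $\varepsilon_n\le\pi_1/2$ for large $n$. For such $n$,
$$
2s_n\pi_1\langle Ax_n,x_n-x^*\rangle+\theta\zeta\alpha_n\|x_n-x^*\|^2\ge\varepsilon_n\Psi_n .
$$
Combining this with (3.3) and (3.5), we find $n_0$ such that, for $n\ge n_0$,
$$
\Psi_{n+1}\le(1-\varepsilon_n)\Psi_n-\tfrac c2\Delta_n^2-\theta\kappa_n\Gamma_n+2\theta\alpha_n\langle g,x^*-x_n\rangle+8\theta K\alpha_n^2\|g\|^2. \tag{3.6}
$$

*Step 4. Convergence when $m>0$.*

Here $\varepsilon_n\ge2(1-q)$, and
$$
2\theta\alpha_n\langle g,x^*-x_n\rangle\le(1-q)\Psi_n+\frac{\alpha_n^2\|g\|^2}{1-q}.
$$
Hence $\Psi_{n+1}\le q\Psi_n+K_2\alpha_n^2$ for $n\ge n_0$ and some constant $K_2$. Iterating gives (3.2), and the right side of (3.2) tends to zero by (i).

*Step 5. Convergence when $m=0$.*

Now $\varepsilon_n=\theta\zeta\alpha_n/4$, and
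$$
2\theta\alpha_n\langle g,x^*-x_n\rangle\le\frac{\varepsilon_n}2\Psi_n+\frac{8\theta\alpha_n\|g\|^2}\zeta .
$$
Thus (3.6) gives $\Psi_{n+1}\le(1-\varepsilon_n/2)\Psi_n+(\varepsilon_n/2)K_3$ for some constant $K_3$. It follows that $\{\Psi_n\}$ and $\{x_n\}$ are bounded.

We finish with a variant of Maingé's subsequence argument [11]. Write (3.6) as $\Psi_{n+1}\le(1-\varepsilon_n)\Psi_n+\alpha_nt_n$, where
$$
t_n=2\theta\langle g,x^*-x_n\rangle+8\theta K\alpha_n\|g\|^2-\frac{c\Delta_n^2/2+\theta\kappa_n\Gamma_n}{\alpha_n}.
$$
We claim that $\limsup t_n\le0$. Otherwise there is a subsequence along which $t_n$ stays above a positive number and $x_n\rightharpoonup\bar x$. All limits in the next paragraph are taken along this subsequence.

The first two terms of $t_n$ are bounded, so the last fraction is bounded. By (i) and (iii), $\Delta_n\to0$ and $\Gamma_n\to0$. The first limit and Lemma 2.4(1) give $\bar x\in\mathrm{VI}(C,A)$. The second, with (3.4) and Lemma 2.3, gives $x_n-u_n\to0$ and $T_iu_n-u_n\to0$ for each $i$. By Lemma 2.4(2) and Browder's principle, $\bar x\in C_0$. But then (3.1) yields
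$$
\limsup t_n\le2\theta\langle g,x^*-\bar x\rangle\le0,
$$
which is a contradiction.

Lemma 2.1 now shows that $\Psi_n\to0$. Hence $x_n\to x^*$. □

Taking $k=2$, $\theta_1=1$, and $\beta=3/4$ gives the following explicit result for the operators of [1]. It includes the endpoint $v=u\mu^2$.

**Corollary 3.2.** *Let $A$ be $\mu$-Lipschitz and relaxed $(u,v)$-cocoercive, with $m=v-u\mu^2\in[0,\mu]$. Let the remaining data be as in Theorem 3.1, with $C_0\neq\emptyset$. Suppose that $0\le\alpha_n\to0$ and $0\le\kappa_n\le1/352$, and assume (iii) if $m=0$. With $u_n$ and $h_n$ as in (1.5), the sequence*
$$
y_n=P_C\Big(x_n-\frac{Ax_n}{6\mu}\Big),\qquad x_{n+1}=\frac34x_n+\frac14P_C\Big(y_n-\frac{Ay_n}{6\mu}-h_n\Big)
$$
*converges strongly to the solution of (3.1). If $m>0$, then (3.2) holds with $q=1-m/(96\mu)$.*

*Proof.* By (1.1), $\langle Ax-Ay,x-y\rangle\ge m\|x-y\|^2$. In (b) we have $\nu=1/2$, $K=88$, $\pi_1=1/4$, and $\bar s>1/(6\mu)$. □

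The restriction $m\le\mu$ is automatic unless $C$ is a single point. The next corollary treats the variational inequality alone. For $k=2$, its iteration is (1.3) itself, with $T_i=I$, $F=0$, $\alpha_n=0$, $s_n=t_n=s$, and $b_n=1-\theta_1$.

**Corollary 3.3.** *Let $A$ be monotone and $\mu$-Lipschitz, and let $p\in\mathrm{VI}(C,A)$. Assume (a) or (b), and run (1.5) with $h_n=0$ and $s_n=s\in(0,\bar s]$. Then $\{x_n\}$ converges weakly to a point of $\mathrm{VI}(C,A)$, and*
$$
\min_{1\le i\le n}\|x_i-P_C(I-sA)x_i\|^2\le\frac{\|x_1-p\|^2+G_s(x_1)}{cn}.
$$
*In particular, these conclusions hold for the Lookahead method (1.4) whenever $1/k<\beta<1$ and $s\le\bar s$.*

*Proof.* By (2.7), the sequence $\|x_n-p\|^2+G_s(x_n)$ decreases by at least $c\Delta_n^2$ at each step. This proves the estimate. It also shows that $\{x_n\}$ is bounded and that $\Delta_n\to0$.

By (2.3) and (2.11), $G_s(x_n)\le2s\tau\|Ax_n\|\Delta_n\to0$. Hence $\|x_n-p\|$ converges for every solution $p$. Lemma 2.4(1) and Opial's lemma give weak convergence.

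For (1.4) we have $\theta_1=\dots=\theta_{k-1}=1$, so $\sigma_1=k(1-\beta)$ and $\sigma_2=k^2\beta(1-\beta)$. Thus $\sigma_2>\sigma_1$ exactly when $\beta>1/k$. □

## 4. Sharpness of the Conditions

Define polynomials by $\varphi_0=1$ and $\varphi_j(z)=1-\theta_j+\theta_jz\varphi_{j-1}(z)$. The coefficients of $\varphi_j$ form a probability distribution. It is a mixture of the unit mass at $0$ and the distribution of $\varphi_{j-1}$ shifted by one. Its mean $M_j$ and variance $V_j$ therefore satisfy
$$
M_j=\theta_j(1+M_{j-1})=\theta_j\ell_j,\qquad V_j=\theta_jV_{j-1}+\theta_j(1-\theta_j)\ell_j^2 .
$$
It follows that $M_k=\sigma_1$ and $V_k=\sigma_2$, as stated in the introduction. In this section we identify $\mathbb R^2$ with $\mathbb C$.

**Proposition 4.1.** *Let $\mu,s>0$, and suppose that one of the following holds:*

1. *$\sigma_2<\sigma_1$;*
2. *$\sigma_2=\sigma_1$, and either $k=2$ or $\theta_1=\dots=\theta_{k-1}=1$;*
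3. *$k=2$, $\theta_1=1$, and $s^2\mu^2>2(2\beta-1)/(1-\beta)$.*

*Take $C=H=\mathbb R^2$, $T_i=I$, $F=0$, $f=0$, $B=I$, and $s_n=s$. Then there is a monotone $\mu$-Lipschitz linear mapping $A$, with $C_0=\{0\}$, such that (1.5) satisfies $\|x_n\|\to\infty$ whenever $x_1\ne0$ and $\alpha_n\to0$.*

*Proof.* Let $Ax=\mathrm i(L/s)x$ with $0<L\le s\mu$. Then $h_n=\alpha_nx_n$, and
$$
x_{n+1}=\big(\varphi_k(1-\mathrm iL)-\theta_k\alpha_n\big)x_n .
$$
It suffices to choose $L$ so that $\varphi_k(1-\mathrm iL)$ is nonreal and has modulus greater than one.

Since $\varphi_k'(1)=\sigma_1$ and $\varphi_k''(1)=\sigma_2-\sigma_1+\sigma_1^2$, as $L\to0$ we have
$$
\operatorname{Im}\varphi_k(1-\mathrm iL)=-\sigma_1L+O(L^3),\qquad|\varphi_k(1-\mathrm iL)|^2=1-(\sigma_2-\sigma_1)L^2+O(L^4).
$$
This proves the assertion in case (1).

For $k=2$ we have exactly $\varphi_2(1-\mathrm iL)=1-\pi_1L^2-\mathrm i\sigma_1L$. Its squared modulus is
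$$
1-(\sigma_2-\sigma_1)L^2+\pi_1^2L^4 .
$$
This settles case (2) for $k=2$. In case (3), take $L=s\mu$ and note that $\pi_1=1-\beta$ and $\sigma_2-\sigma_1=2(1-\beta)(2\beta-1)$.

Finally, suppose that $\varphi_k(z)=\beta+(1-\beta)z^k$ with $\beta=1/k$. Then
$$
|\varphi_k(1-\mathrm iL)|^2=1+\Big[(1-\beta)^2\binom k2+2\beta(1-\beta)\binom k4\Big]L^4+O(L^6),
$$
which exceeds one for small $L$. □

Consequently, the condition $\beta>1/k$ in Corollary 3.3 is necessary as well as sufficient. For $k=2$ and general $\theta_1$, we have $\sigma_2-\sigma_1=2\theta_1\theta_2-\theta_2^2(1+\theta_1)^2$. The exact condition for convergence on all monotone problems with sufficiently small steps is then
$$
\beta>\frac{1+\theta_1^2}{(1+\theta_1)^2}.
$$
Case (3) shows that the step bound in (b) has the correct order as $\beta\downarrow1/2$.

**Example 4.2** (the scheme (1.3) fails at $v=u\mu^2$). Take $C=H=\mathbb R^2$ and $Ax=\mathrm i\mu x$. This mapping satisfies (1.1) with $v=u\mu^2$ for every $u>0$. In (1.3), fix any constant parameters $s,t,r>0$ and $b,\beta\in[0,1)$. Let $T_i=I$, $f=0$, $B=I$, and
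$$
F(x,y)=-\frac tr\langle Ax,y-x\rangle .
$$
Then (A1)–(A4) hold, $C_0=\{0\}$, and $T_r=(I-tA)^{-1}$. The equilibrium step cancels the second forward step, and (1.3) becomes
$$
x_{n+1}=\big[1-\alpha_n-\mathrm i(1-\beta-\alpha_n)(1-b)s\mu\big]x_n .
$$
If $\alpha_n\in[0,1)$, $\alpha_n\to0$, and $x_1\neq0$, then $\|x_n\|\to\infty$.

**Example 4.3** (the distance to a solution can increase). Let $C=\{x:\operatorname{Im}x\ge0\}$ and $Ax=\mathrm i\mu x$, so that $0\in\mathrm{VI}(C,A)$. Fix any $s>0$, $k\ge2$, and $\beta\in[0,1)$. Put $L=s\mu$ and $x=1+\mathrm i\delta$, where $0<\delta<\min\{L,2(1-\beta)L\}$.

The first forward step sends $x$ to $1+L\delta$, and later forward steps fix this point. The image $x'$ of $x$ under (1.4) therefore satisfies
$$
\|x'\|\ge1+(1-\beta)L\delta>\sqrt{1+\delta^2}=\|x\| .
$$
So the iteration mapping is not quasi-nonexpansive, however small the step. Theorem 3.1 thus lies outside the scope of results on quasi-nonexpansive mappings such as [12], and the gap term in (2.7) cannot be dropped.

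## References

[1] H. Y. Li and H. Z. Li, "Strong convergence of an iterative method for equilibrium problems and variational inequality problems," *Fixed Point Theory and Applications*, vol. 2009, Article ID 362191, 2009.

[2] E. Blum and W. Oettli, "From optimization and variational inequalities to equilibrium problems," *The Mathematics Student*, vol. 63, pp. 123–145, 1994.

[3] P. L. Combettes and S. A. Hirstoaga, "Equilibrium programming in Hilbert spaces," *Journal of Nonlinear and Convex Analysis*, vol. 6, pp. 117–136, 2005.

[4] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *Journal of Mathematical Analysis and Applications*, vol. 318, pp. 43–52, 2006.

[5] V. Colao, G. Marino, and H.-K. Xu, "An iterative method for finding common solutions of equilibrium and fixed point problems," *Journal of Mathematical Analysis and Applications*, vol. 344, pp. 340–352, 2008.

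[6] X. Qin, M. Shang, and H. Zhou, "Strong convergence of a general iterative method for variational inequality problems and fixed point problems in Hilbert spaces," *Applied Mathematics and Computation*, vol. 200, pp. 242–253, 2008.

[7] S. Saeidi, "Comments on relaxed $(\gamma,r)$-cocoercive mappings," *International Journal of Nonlinear Analysis and Applications*, vol. 1, pp. 54–57, 2010.

[8] R. E. Bruck, "A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space," *Journal of Mathematical Analysis and Applications*, vol. 48, pp. 114–126, 1974.

[9] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, pp. 747–756, 1976.

[10] N. Nadezhkina and W. Takahashi, "Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings," *SIAM Journal on Optimization*, vol. 16, pp. 1230–1241, 2006.

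[11] P.-E. Maingé, "A hybrid extragradient-viscosity method for monotone operators and fixed point problems," *SIAM Journal on Control and Optimization*, vol. 47, pp. 1499–1515, 2008.

[12] K. Aoyama and F. Kohsaka, "Viscosity approximation process for a sequence of quasinonexpansive mappings," *Fixed Point Theory and Applications*, vol. 2014, article 17, 2014.

[13] A. Alacaoglu, D. Kim, and S. J. Wright, "Revisiting inexact fixed-point iterations for min-max problems: stochasticity and structured nonconvexity," arXiv:2402.05071, 2024.

[14] M. R. Zhang, J. Lucas, G. Hinton, and J. Ba, "Lookahead optimizer: $k$ steps forward, 1 step back," in *Advances in Neural Information Processing Systems*, vol. 32, 2019.

[15] T. Chavdarova, M. Pagliardini, S. U. Stich, F. Fleuret, and M. Jaggi, "Taming GANs with Lookahead-Minmax," in *International Conference on Learning Representations*, 2021.

[16] J. Ha and G. Kim, "On convergence of Lookahead in smooth games," in *International Conference on Artificial Intelligence and Statistics*, 2022.

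[17] T. Pethick, W. Xie, and V. Cevher, "Stable nonconvex-nonconcave training via linear interpolation," in *Advances in Neural Information Processing Systems*, vol. 36, 2023.

[18] C.-W. Shu and S. Osher, "Efficient implementation of essentially non-oscillatory shock-capturing schemes," *Journal of Computational Physics*, vol. 77, pp. 439–471, 1988.

[19] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, vol. 53, pp. 99–110, 1992.

[20] Y. S. Xia, "Further results on global convergence and stability of globally projected dynamical systems," *Journal of Optimization Theory and Applications*, vol. 122, pp. 627–649, 2004.

[21] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[22] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.
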